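# The Capacity of Blind Calibration in Sensor Networks with Unknown Switching

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how long a large sensor network must be observed before it can be calibrated blindly, when it is not known which sensor observes which signal. We study a scalar version of the switching model of Yang, Zhong and Tay with known model parameters. In it, $K$ Gaussian random walks start uniformly in a range of length $K$, about $mK$ sensors switch among them at random, and Gaussian noise of fixed variance enters before the gain. We identify a capacity $C>0$, given by an averaged relative entropy of cluster point processes. For uniformly distributed gains and offsets, we prove an all-or-nothing transition at $(2/C)\log K$ samples per sensor as $K\to\infty$. Below it, every estimate of the calibration of one sensor relative to another has error at least $K^{1-o(1)}$. Above it, one posterior draw has error tending to zero. The same threshold governs a network whose sensors are replaced by uncalibrated ones at known, evenly staggered times. If the original sensors are calibrated and the parameters lie on a grid of arbitrarily fine fixed resolution, a polynomial-time online algorithm calibrates almost all sensors of every generation for $K$ time steps whenever the sensor lifetime exceeds the threshold. For shorter lifetimes, no method can do so.

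**Index Terms**—Blind calibration, sensor network, unknown data association, phase transition, Poisson cluster process

## I. INTRODUCTION

A low-cost sensor reports its input with an unknown gain and offset. In a large deployment, these have to be inferred from the network's own readings. Two sensors can be compared when they observe the same signal, but mobile sensors often do not know when this happens. Matching readings requires calibration, while calibration appears to require matched readings. It is therefore natural to ask how much calibration information unmatched readings carry, and whether an algorithm can use all of it.

In [1] and [2], the signals are assumed to lie in a known or previously learned subspace. In [3] and [4], they pass through a known random measurement matrix, and phase diagrams and recovery guarantees are obtained. The paper [5] assumes that all sensors observe one signal, and the rendezvous method of [6] assumes that meetings between sensors are known. In all these works, the relation between sensors and signals is given. In multi-target tracking, Cramér–Rao bounds for sensor biases are derived in [7], and a registration method based on random finite sets is proposed in [8]. However, neither determines when the biases can be found globally.

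In [9], Yang, Zhong and Tay let each sensor switch among unknown signals with known dynamics. They state that a sensor's parameters are identifiable if it stays with one signal for three samples. They also find experimentally that joint Bayesian inference outperforms clustering followed by calibration. However, identifiability concerns the law of the observations, and does not say what one finite record reveals.

The closest sharp threshold that we know of is for multi-reference alignment [10]. There, every observation is a noisy cyclic shift of one entire template, and the transition coincides with that for a known template. In our problem, the template moves, each sensor sees a vanishing part of it, and two given sensors almost never meet.

In this paper, we find the exact limit of blind calibration for a random walk version of the model of [9]. Our main contributions are the following:

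- We define a calibration capacity $C$. It is positive for every noise level, sensor density and positive switching probability, including switching at every step.
- We prove an all-or-nothing transition at $T=(2/C)\log K$ for uniform priors, with no reference sensor. The Bayesian posterior attains the threshold, even at noise levels where the clusters cannot be recovered.
- We show that $C$ also determines how fast the sensors of an initially calibrated network can be replaced. For grid-valued parameters and staggered replacements, a polynomial-time online algorithm attains this limit.

The term all-or-nothing is taken from [11]. Our schedule of comparisons adapts diagonal successive decoding [12] and is related to spatial coupling [13]. We control data-dependent statistics by mutual information as in [14].

Section II gives the model and the results. Section III bounds the available information and constructs local scores that attain the bound. Sections IV and V treat offline and online calibration, and Section VI concludes.

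*Notations.* We write $H$, $I$ and $D$ for entropy (discrete or differential), mutual information and relative entropy, in nats; see [15] for their standard properties. The density of independent $\mathcal N(0,\sigma^2)$ coordinates is $\phi$. An affine map $h$ acts on vectors coordinatewise, $\|h\|=\max_{0\le x\le K}|h(x)|$, and $h_\#f$ is the density of $h(z)$ when $z\sim f$. Limits are taken as $K\to\infty$, with auxiliary parameters fixed. An event is *overwhelming* if it fails with probability $O(K^{-b})$ for every $b$. We use the Donsker–Varadhan inequality
$$D(P\|\tilde P)\ge \mathbb E_PF-\log\mathbb E_{\tilde P}e^F.$$
We also use the bounded differences inequality [16]: if changing the $l$-th of several independent variables changes $F$ by at most $b_l$, then $\log\mathbb Ee^{s(F-\mathbb EF)}\le s^2\sum_lb_l^2/8$.

## II. PROBLEM FORMULATION AND MAIN RESULTS

### A. System model

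Fix known constants $m>0$, $\sigma>0$, $Q\ge0$ and $\eta\in(0,1]$. There are $K$ independent signals
$$\theta_k(t)=\theta_k(t-1)+\epsilon_k(t),\qquad \theta_k(0)\sim\mathrm{Unif}[0,K],\quad\epsilon_k(t)\sim\mathcal N(0,Q),\tag{1}$$
so the unit of measurement is the mean spacing between signals. The number $K$ is known. There are $N$ sensors, with $N/K\to m$. Sensor $n$ reports
$$y_n(t)=G_n(x_n(t)),\qquad x_n(t)=\theta_{s_n(t)}(t)+w_n(t),\tag{2}$$
where $G_n(x)=\alpha_nx+\beta_n$ and $w_n(t)\sim\mathcal N(0,\sigma^2)$. The pairs $(\alpha_n,\beta_n)$ are uniform on $\mathcal B=[1,2]\times[0,K]$. The index $s_n(1)$ is uniform. At each later time it is *redrawn* uniformly with probability $\eta$, and kept otherwise. All these random inputs are independent. We write $G,X,Y$ for the full collections. Only $Y$ is observed.

The switching law is the sticky Dirichlet law of [9] with its weights integrated out: concentration $\gamma_0$ and stickiness $\kappa$ give $\eta=\gamma_0/(\gamma_0+\kappa)$. Random walks are the dynamics used for the temperature data in [9]. Unlike [9], we use uniform priors and let the noise enter before the gain.

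Let $\omega$ denote all the redraw times. They cut each sequence $x_n$ into *visits*. A visit consists of a time interval $U$ and a vector $z\in\mathbb R^{|U|}$ of readings of one signal. Given $(\theta,\omega)$, the visits are independent, with densities
$$f_U(z)=\frac1K\sum_k\phi(z-\theta_k(U)).\tag{3}$$
Put $p_U=\mathbb Ef_U$. The *jump test* declares a redraw when consecutive reports differ by more than $\sqrt K$. It errs on a given record of length $T$ with probability $O(TK^{-1/2})$.

### B. Calibration capacity

Consider an infinite system whose signals form a unit-rate Poisson process on $\mathbb R$ at time $0$, and perform independent two-sided random walks with the steps in (1). Put $\pi_j=\eta^2(1-\eta)^{j-1}$. At *sensor density* $\mu$, each signal independently receives a Poisson$(\mu\pi_{|U|})$ number of noisy visits on each finite interval $U$. Let $\Xi$ be the set of all visits, without signal labels.

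A *probe* $\zeta$ of length $j$ is a noisy visit on $\{1,\dots,j\}$ to one additional signal. This signal is translated so that $\zeta_1$ is uniform on $[0,1)$, independently of its steps and of the noise. Let $P^0_{j,\mu}$ be the law of $(\zeta,\Xi)$ when the additional signal receives no other visits. Let $P^1_{j,\mu}$ be the law when it contributes visits to $\Xi$ like every other signal. The corresponding expectations are $\mathbb E^0$ and $\mathbb E^1$. Define
$$c(\mu)=\sum_{j\ge1}\pi_j\,D\big(P^1_{j,\mu}\,\|\,P^0_{j,\mu}\big),\qquad C=\frac1m\int_0^mc(\mu)\,d\mu.\tag{4}$$
Thus $c(\mu)$ measures the evidence per time step that a sensor agrees with a calibrated network of density $\mu$. The capacity averages this evidence as the network is built up one sensor at a time.

**Proposition 1.** *The function $c$ is nondecreasing, bounded, and positive on $(0,\infty)$. In particular, $0<C<\infty$.*

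*Proof:* Independent thinning lowers $\mu$ under both laws, so data processing gives monotonicity. The two laws differ because the expected number of visits near the probe is larger under $P^1$. This gives positivity.

Let $\Lambda(z)=\sum_k\phi(z-\theta_k(1:j))$. Its mean $\bar\Lambda(z)$ in the Poisson system is the density of the differences $(\zeta_t-\zeta_1)_{t\ge2}$, and is at most $e^{O(j)}$. By the Mecke formula [17], adding the probe's signal to the set of signals multiplies the joint law of this set and $\zeta$ by $\rho=\Lambda(\zeta)/\bar\Lambda(\zeta)$. Hence
$$D(P^1_{j,\mu}\|P^0_{j,\mu})\le d_j:=\mathbb E^0\rho\log\rho=\mathbb E^1\log\Lambda(\zeta)+H\big((\zeta_t-\zeta_1)_{t\ge2}\big).\tag{5}$$
Jensen's inequality and the Gaussian entropy bound give $d_j=O(j)$. So $c(\mu)\le c_\infty:=\sum_j\pi_jd_j<\infty$. ∎

For example, if $Q=0$ and $\eta=1$, then $\Xi$ determines $\Lambda$ by the law of large numbers. In this case $C=\mathbb E[\rho\log\rho]$ for the shot noise $\rho=\sum_k\phi(\theta_k)$.

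### C. Main results

Throughout, $T/\log K\to\tau\in(0,\infty)$. The map $G_1\circ G_2^{-1}$ converts the reports of sensor 2 to the scale of sensor 1. For an affine estimate $\hat\Psi$ of this map, let
$$\operatorname{err}(\hat\Psi)=\|\hat\Psi\circ G_2-G_1\|.$$

**Theorem 1.** *Suppose that the network (1)–(2) is observed at times $1,\dots,T$.*

*(a) If $\tau C>2$ and $G'$ is drawn from the posterior law of $G$ given $Y$, then $\operatorname{err}(G_1'\circ G_2'^{-1})\to0$ in probability.*

*(b) If $\tau C<2$, then for every affine estimate $\hat\Psi(Y)$ and every $\gamma>0$,*
$$\mathbb P\big(\operatorname{err}(\hat\Psi)\le K^{1-\gamma}\big)\to0.$$

By symmetry, (a) puts all but $o(N)$ sensors on a common scale, although a given pair meets with probability at most $T/K$. It does not rely on recovering the clusters. For large $\sigma$, many signals explain each visit almost equally well even when $\theta$ and $G$ are known, yet $C$ remains positive.

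In the *renewed network*, the sensor in position $n$ is replaced at the known times $t_n+lT$, $l\ge1$, where $t_n=\lceil nT/N\rceil$. A new sensor starts with a redraw. The original sensors have known parameters. For a fixed $\delta>0$, the new ones have unknown parameters in
$$\mathcal G=\mathcal B\cap\big((\delta/K)\mathbb Z\times\delta\mathbb Z\big),\qquad|\mathcal G|=\Theta(K^2).$$
The sensors with the same $l$ form a *generation*. We observe $K$ time steps and consider the $(1+o(1))K/T$ generations retired by then.

**Theorem 2.** *In the renewed network, the following hold.*

*(a) If $\tau C>2$, there are $\gamma>0$ and an online algorithm that estimates each sensor by its retirement, using $O(K^2T)$ operations per sensor. For every fixed assignment of parameters in $\mathcal G$, with probability tending to one, it recovers exactly all but $K^{1-\gamma}$ sensors in every generation.*

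*(b) If $\tau C<2$ and the new parameters are independent and uniform on $\mathcal G$, then every estimator, even one using the entire record, errs on an expected fraction at least $1-\tau C/2-o(1)$ of these sensors.*

## III. INFORMATION BOUND AND LOCAL SCORES

Call $[K^{2/3},K-K^{2/3}]$ the *bulk*. For $t\le K$, the density of $\theta_k(t)$ is at most $1/K$, and equals $(1+o(1))/K$ on the bulk. Poisson approximation therefore gives the following *local limit*. In a bounded space–time window in the bulk, away from the first and last observation times, the signals and the visits of any $(\mu+o(1))K$ sensors converge in total variation to the infinite system of density $\mu$. The convergence is uniform over the location of the window. Conditioning on one signal and its visits does not change the limit for the others. Replacements do not change it either, since only $o(N)$ occur in a bounded time window.

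Rescale $\mathcal B$ to the unit square. For $r\in\{1,\frac12,\frac14,\dots\}$, let $G_n^r$ be the dyadic square of side $r$ containing $G_n$.

### A. The information in the record

**Proposition 2.** *Let $T'=T$ in the setting of Theorem 1, and $T'=K$ in the setting of Theorem 2(b). Then $I(G;Y)\le NT'(C+o(1))$.*

*Proof:* Take $r\asymp1/\log K$, so that $H(G^r)=o(NT')$. We have $I(G;Y)\le H(G^r)+I(G;Y\mid G^r,\omega)$. Let $z_v$ and $Y_v$ be the calibrated and reported readings of visit $v$. Bound the conditional entropy of $Y$ by the sum of those of the $Y_v$, and use the independence of the visits given $(\theta,\omega)$. The Jacobians of the gains cancel, and we obtain
$$I(G;Y\mid G^r,\omega)\le\mathbb E\sum_vI(G;Y_v\mid G^r)+\mathbb E\sum_vI(\theta;z_v)-I(\theta;X\mid\omega),\tag{6}$$
where the summands are computed for fixed $\omega$.

*1) The first term:* A visit of length $j$ has the form $Y_v=(\alpha\theta_k(0)+\beta)\mathbf 1+\alpha\xi$, where $\xi$ is a centered Gaussian vector independent of $\theta_k(0)$. Compare $\alpha\theta_k(0)+\beta$ with the uniform law on the union of its ranges over the square $G_n^r$. Compare $\alpha\xi$ with its law at the center of that square. The two relative entropies are $O(r)$ and $O(jr^2)$. So the first term is $o(NT')$.

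*2) The second term:* For a visit $z$ on $U$ with $|U|=j$,
$$I(\theta;z)\le\mathbb E\log(Kf_U(z))+H(z_1)-\log K+H\big((z_t-z_1)_{t\ge2}\big).$$
Here $H(z_1)=\log K+o(1)$. The variable $Kf_U(z)$ has mean at most $e^{O(j)}$ and converges in law to $\Lambda(\zeta)$ under $P^1$. So the positive part of its logarithm is uniformly integrable. By (5), $I(\theta;z)\le d_j+o(1)$ for each $j$, and $I(\theta;z)=O(j)$ uniformly. The expected number of visits of length $j$ is $(\pi_j+o(1))NT'$, and is at most $(1-\eta)^{j-1}NT'$. Thus the second term is at most $NT'(c_\infty+o(1))$.

*3) The third term:* Fix integers $q<\ell$ and $L$. For each $j\le q$, take the dyadic cubes of side $2^{-q}$ in $[-q,q]^j$ whose first coordinate lies in $[0,1)$. Regard them as sets of visits, and call them and their integer translates in time and value *cells*. Tile the bulk with $(1-o(1))KT'/(L\ell)$ boxes of duration $\ell$ and width $L$, omitting the first and last time blocks. For a box $B$, let $M_B$ list the numbers of visits in the cells whose time interval and first coordinate lie in $B$.

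Let $\theta^-$ be the history of all signals before the time block of $B$. Call a signal *internal* if it lies in the spatial interval of $B$ just before this block. Let $\theta_B$ be the steps of the internal signals during the block. Given $\theta^-$, the $\theta_B$ in one time block are independent. The chain rule gives
$$I(\theta;X\mid\omega)\ge\sum_BI(\theta_B;M_B\mid\theta^-).$$
Write $M_B=M'+M''$, where $M'$ counts the visits to internal signals. Given $(\theta^-,\theta_B)$, the vector $M'$ is independent of $\theta$. Hence
$$I(\theta_B;M_B\mid\theta^-)\ge I(\theta;M_B)-I(\theta^-;M')-2H(M'').\tag{7}$$

A nonnegative integer variable of mean $s$ has entropy at most $\log(1+s)+s\log(1+1/s)\le2\sqrt s$. The vector $M''$ has $O_{\ell,q}(L)$ entries and total mean $O_\ell(1)$, since each visit it counts requires a displacement across an end of the box. So $H(M'')=O_{\ell,q}(\sqrt L)$.

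Next round the starting positions of the internal signals down to multiples of $1/\ell$. The resulting multiset has entropy at most $2L\sqrt\ell$. Rounding shifts the means of $O(L\ell)$ Gaussian readings, in expectation, by at most $1/\ell$ each. This costs $O(L/\ell)$ in relative entropy. After rounding, the law of $M'$ depends only on the multiset. Hence $I(\theta^-;M')=O(L\sqrt\ell)$.

For a cell $a$ of length $j$, let $\lambda_a=\pi_j\int_a\Lambda$ and $\bar\lambda_a=\mathbb E\lambda_a$, with $\Lambda$ taken on the time interval of $a$. Given $\lambda$, let $M_a(\mu)$ be independent Poisson$(\mu\lambda_a)$ variables. The local limit and lower semicontinuity of mutual information give $I(\theta;M_B)\ge I(\lambda;M(m))-o(1)$. The Poisson channel formula [18], applied one coordinate at a time, states that
$$I(\lambda;M(m))=\int_0^m\sum_a\mathbb E\Big[\lambda_a\log\frac{\lambda_a}{\bar\lambda_a}-\hat\lambda_a\log\frac{\hat\lambda_a}{\bar\lambda_a}\Big]d\mu,\qquad\hat\lambda_a=\mathbb E[\lambda_a\mid M(\mu)].$$

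The first summands total at least $L(\ell-q)c_q$, where $c_q$ is their sum over the untranslated cubes. By Fatou's lemma, $\liminf_{q\to\infty}c_q\ge c_\infty$. By the Mecke formula, $\hat\lambda_a/\bar\lambda_a$ is the likelihood ratio of $M(\mu)$ under $P^1$ given $\zeta\in a$, relative to $P^0$. So, by data processing, the second summands total at most $c(\mu)$ for each starting time and unit interval. Substituting in (7),
$$\frac{I(\theta;X\mid\omega)}{NT'}\ge\Big(1-\frac q\ell\Big)c_q-C-O(\ell^{-1/2})-O_{\ell,q}(L^{-1/2})-o(1).$$
Let $K$, $L$, $\ell$ and $q$ tend to infinity in this order, and use (6). ∎

### B. Local rules

A *rule* of length $j$ and range $\ell$ is a bounded measurable function $u(z,\Xi)$ of a visit $z$ of length $j$ and a set of visits $\Xi$. We require invariance under integer shifts of time and value. We also require that $u$ use only those visits of $\Xi$ whose times and readings are all within $\ell$ of the first time and first reading of $z$.

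For a set $A$ of sensors, the *context* $\Xi_A$ is the set of their calibrated visits. Put $u_A(z)=u(z,\Xi_A)$ if $z_1\in[0,K]$, and $u_A(z)=1$ otherwise. Let $\mathcal H$ be the set of maps $x\mapsto ax+b$ with $\frac12\le a\le2$ and $|b|\le K$. It contains $g^{-1}\circ g'$ for all $g,g'\in\mathcal B$.

**Lemma 1.** *Let $u$ be a rule of length $j$, let $|A|/K\to\mu$, and put $\langle u\rangle_h=\int u_A(h(z))f_U(z)\,dz$. With overwhelming probability, the following hold uniformly over $h\in\mathcal H$ and over intervals $U$ of length $j$ starting more than $\ell$ steps from both ends of the observation period.*

*(a) $\int u_Ap_U=\mathbb E^0u+o(1)$.*

*(b) If $\|h-\mathrm{id}\|\le R$ with $R$ fixed, then*
$$\langle u\rangle_h=\frac1K\int_0^K\mathbb E^1u\big(\zeta+(h(x)-x)\mathbf 1,\Xi\big)\,dx+o(1).$$

*(c) If $\mathbb E^0u(z,\Xi)=1$ for all $z$, then for fixed $\varepsilon>0$ there is a constant $R$ such that $\langle u\rangle_h\le1+\varepsilon$ whenever $\|h-\mathrm{id}\|>R$.*

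*(d) For fixed $\gamma>0$, adding or deleting $O(K^{1-\gamma})$ arbitrary visits in $\Xi_A$ changes $\int u_Ap_U$ and $\langle u\rangle_h$ by $o(1)$.*

*Proof:* Let $\mathcal E$ be the event that at all observed times:

- every signal lies in $[-K,2K]$, and every noise has size at most $\log K$;
- every unit interval contains at most $\log^2K$ signals;
- every signal is read by at most $\log^2K$ sensors.

This event is overwhelming. On $\mathcal E$, the first coordinate has density $O(\log^2K/K)$ under both $h_\#f_U$ and $p_U$. So one visit changes either integral by $O(\log^2K/K)$, which proves (d).

For fixed $h$, each integral is a bounded function of $K+N$ independent objects: the signal paths, and the switching and noise sequences of the sensors. Resampling one object changes the integral by $O(\log^4K/K)$ when both samples lie in $\mathcal E$. Hence the differences $\Delta_l$ of its Doob martingale have $L^q$ norm $O(\log^4K/K)$ for each fixed $q\ge2$. Burkholder's inequality $\|\sum\Delta_l\|_q\le O_q(1)(\sum\|\Delta_l\|_q^2)^{1/2}$ shows that the integral is within $K^{-1/3}$ of its mean with overwhelming probability. On $\mathcal E$, the map $h\mapsto h_\#f_U$ is Lipschitz into $L^1$, and the means are also Lipschitz in $h$. A union bound over a $1/K$-net, which has polynomial size, makes the estimate uniform.

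It remains to compute the means. Part (a) is the local limit with an independent probe. The mean of $\langle u\rangle_h$ is $\mathbb Eu_A(h(z))$, where $z$ is a fresh visit to signal 1. In (b), $h$ is locally a translation up to $O(R/K)$, so the local limit applies with signal 1 as the probe's signal. The value assigned to $u_A$ off $[0,K]$ is immaterial in both parts.

In (c), $|h(z_1)-z_1|\ge\sqrt R$ except with probability $O(R^{-1/2})+o(1)$. So for large $R$, the visits to signal 1 enter the window of $h(z)$ with arbitrarily small probability. Without these visits, the conditional mean is $1+o(1)$ if $h(z_1)$ is in the bulk, and is $1$ if $h(z_1)\notin[0,K]$. The remaining case has probability $o(1)$. ∎

### C. Scores

**Lemma 2.** *For every $\varepsilon>0$, there are integers $W\ge3$ and $\ell$, and rules $u_{ij}$ of length $j$ and range $\ell$, for $0\le i\le W-2$ and $1\le j\le\ell$, with the following properties. Each rule is a finite table of positive values, and at density $\mu=im/W$,*
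$$\mathbb E^0u_{ij}(z,\Xi)=1\ \text{ for all }z,\qquad\frac1W\sum_{i,j}\pi_j\,\mathbb E^1\log u_{ij}\ge C-\varepsilon.$$

*Proof:* By Proposition 1 and (5), $C$ is approximated by the Riemann sum $W^{-1}\sum_{i\le W-2}c(im/W)$ with finitely many lengths $j$ retained. Each retained divergence is the limit of its restrictions to increasing finite partitions that generate the $\sigma$-field. Use the product of a finite dyadic partition for $\zeta$ and the partition given by capped counts of $\Xi$ in finitely many bounded dyadic cubes.

Let $u^*$ be the likelihood ratio on such a partition, with value $1$ on null atoms. The probe has the same law under both measures, so $\mathbb E^0u^*(z,\Xi)=1$. Take $u_{ij}=(1-b)u^*+b$ with $b>0$ small, and extend it by shifts. Choose $\ell$ large enough for all these rules, and put $u_{ij}=1$ for the other lengths. ∎

Let *phase* $p$ consist of the times in $(pT/W,(p+1)T/W]$. For $0\le k<W$, let *group* $k$ consist of the $(1+o(1))N/W$ indices $n$ with $t_n$ in phase $k$. In phase $p$, group $k$ has *rank* $(k-p-1)\bmod W$. Each group thus takes every rank once in $W$ consecutive phases.

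A visit $z$ starting at time $t$ is *scored* if it has length $j\le\ell$, the window $[t-\ell-1,t+\ell+1]$ lies in one phase, and its sensor has rank $i\le W-2$ in that phase. It contributes $\log(u_{ij})_A(z)$, where $A$ is the union of the groups of lower rank. A sensor's *score* is the sum of its contributions over $W$ consecutive phases. Every score is $O(T)$.

By bounded differences, the number of a sensor's scored visits with given $(i,j)$ is within any fixed multiple of $T$ of $\pi_jT/W$, except with probability $e^{-\Omega(T)}$. Given $\theta$, the contexts and its redraw times, its visits are independent. Apply Lemma 1(b) to $\log u_{ij}$ with $h=\mathrm{id}$. Conditionally on signals and contexts satisfying that lemma, a correctly calibrated sensor has
$$\mathbb P\big(\text{score}<T(C-2\varepsilon)\big)\le e^{-\Omega(T)}.\tag{8}$$

## IV. OFFLINE CALIBRATION

In this section, we prove Theorem 1 by comparing the true calibration with a posterior draw. Both produce readings with high scores. We show that this is costly for sensors whose errors are not shared by many others.

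### A. Distant calibrations decorrelate

**Lemma 3.** *For every $\varepsilon'>0$ and $\ell$, there is an integer $J$ such that the following holds with overwhelming probability. For all $U\subset[1,T]$ with $|U|\le\ell$, and all $h_1,\dots,h_J\in\mathcal H$ at pairwise distance at least $J$,*
$$\Big\|\frac1J\sum_l(h_l)_\#(f_U-p_U)\Big\|_1\le\varepsilon'.$$

*Proof:* Fix $U$ and the maps. The function inside the norm is $K^{-1}\sum_k(\chi_k-\mathbb E\chi_k)$, where the densities $\chi_k=J^{-1}\sum_l(h_l)_\#\phi(\cdot-\theta_k(U))$ are independent and identically distributed.

If $\Delta$ is affine with $\|\Delta\|\ge J$, then either $|\Delta|\ge J/2$ on $[0,K]$ or its slope has size at least $J/(2K)$. In both cases $K^{-1}\int_0^Ke^{-b\Delta(x)^2}dx=O(1/J)$ for fixed $b>0$. Expanding the square into Gaussian inner products therefore gives $\mathbb E\|\chi_1\|_2^2=O(1/J)+o(1)$.

Choose $R$, independent of $J$, so that the set $\{z:|z_1|\le4K,\ \max_t|z_t-z_1|\le R\}$ carries all but $\varepsilon'/8$ of the mass of $\mathbb E\chi_1$. This set has volume $O_R(K)$. By the Cauchy–Schwarz inequality, the expected norm is at most $\varepsilon'/4+O_R(J^{-1/2})+o(1)$, which is below $\varepsilon'/2$ for large $J$. Changing one signal changes the norm by at most $2/K$. Bounded differences and a polynomial-size net of admissible tuples complete the proof. ∎

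### B. Comparison with a posterior draw

Let $[G]=G^{r_0}$, where $r_0\asymp1/(K\log K)$. For dyadic $r\in[1/K,1]$, let $(G',\theta',\omega',X')$ be a conditionally independent copy of $(G,\theta,\omega,X)$ given $(Y,G^r)$. It has the law of the original model, and
$$x_n'=h_n(x_n),\qquad h_n=G_n'^{-1}\circ G_n\in\mathcal H.$$
Put $\mathcal I=I(G';X\mid\theta,\omega,G)$. Let $\tilde{\mathbb E}$ denote expectation when $(\theta,\omega,G,G')$ is held fixed, $X$ is redrawn from its law given $(\theta,\omega)$, and $x_n'=h_n(x_n)$ is recomputed.

The number of visits of a sensor tends to infinity. So its smallest and largest readings are $o(K)$ and $K+o(K)$ in probability, in both $X$ and $X'$. Hence there is $\delta_K\to0$ such that, in expectation, all but $o(N)$ of the maps satisfy $\|h_n-\mathrm{id}\|\le\delta_KK$. Call such maps, and their indices, *tame*. The representation $z=\theta_k(0)\mathbf 1+\xi$ shows that $\|h_\#p_U-p_U\|_1=o(1)$, uniformly over tame $h$ and intervals of bounded length.

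**Proposition 3.** *We have*
$$H([G]\mid Y,G^r)\le N\big(2\log(rK)-TC\big)_++o(NT).\tag{9}$$
*If $r=1$ and $\tau C>2$, then also $\mathcal I=o(NT)$.*

*Proof:* Fix $\varepsilon>0$ and the rules of Lemma 2, with largest value $\bar u\ge1$. Take $J$ from Lemma 3 with $\varepsilon'=\varepsilon/(2\bar u)$. Define
$$S=\big\{n\text{ tame}:\ \#\{n':\|h_{n'}-h_n\|\le2J\}\le N/\log K\big\}.$$
Cut $X'$ into visits using $\omega$. For each of the $O(T)$ pairs consisting of a scored interval $U$ and a rank, form the corresponding $u_A$ from $X'$, and put
$$\tilde u=u_A\Big/\max\Big(1,\int u_Ap_U\Big).$$
Let $F$ be the sum of $\log\tilde u(z')$ over the scored visits $z'$ of the sensors in $S$.

*1) The actual value of $F$:* First use $\omega'$ in place of $\omega$. By Lemma 1(a), the normalizing factors are $1+o(1)$. By (8), the expected number of sensors in the whole network with score below $T(C-2\varepsilon)$ is $o(N)$. This bound applies however $S$ depends on the data.

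By the jump test, $\omega$ and $\omega'$ differ for at most $K^{2/3}$ sensors, with probability tending to one. On the event $\mathcal E$ for the primed system, each altered visit affects only polylogarithmically many scored visits. The normalizing factors change by $o(1)$, by Lemma 1(d). Therefore
$$\mathbb EF\ge T(C-2\varepsilon)\,\mathbb E|S|-o(NT).$$

*2) The value of $F$ after redrawing:* Suppose that $\theta$ satisfies Lemma 3. Call a tame $h$ *resonant* for $\tilde u$ if $\int\tilde u(h(z))f_U(z)\,dz>1+\varepsilon$. There cannot be $J$ resonant maps at pairwise distance at least $J$, since the average of their integrals would be at most
$$\int\tilde u\,p_U+\bar u(\varepsilon'+o(1))\le1+\varepsilon/2+o(1).$$
So fewer than $J$ balls of radius $J$ cover the resonant maps. By the definition of $S$, at most $JN/\log K$ of its members are resonant, whatever the context is.

Under $\tilde{\mathbb E}$ the visits are independent, and each $\tilde u$ depends only on visits of lower rank in the same phase. Integrating out the visits in each phase from the highest rank downward gives
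$$\log\tilde{\mathbb E}e^F\le\varepsilon NT+O(T)\,\frac{JN}{\log K}\log\bar u=\varepsilon NT+o(NT).$$
The exceptional $\theta$ contribute $o(NT)$, because $F=O(NT)$. The Donsker–Varadhan inequality, applied given $(\theta,\omega,G,G')$, now yields
$$\mathcal I\ge TC\,\mathbb E|S|-3\varepsilon NT-o(NT).\tag{10}$$

*3) The cost of describing $G'$:* The draw $G'$ depends on the original system only through $(Y,G^r)$, and $[G']$ determines $G^r$. Revealing first $[G']$ and then $G'$ gives
$$\mathcal I\le H([G']\mid G)-H([G]\mid Y,G^r)+I(G;Y\mid[G]).$$
To bound the last term, reveal the signals and indices, and compare each Gaussian report with its law at the center of $[G_n]$. This gives $O(NT/\log^2K)$.

To describe $[G']$ given $G$, first say which sensors are in $S$ and which are not tame, at cost $O(N)$. Each member of $S$ then costs $2\log(r/r_0)$. The sensors that are not tame cost $o(N\log K)$ in expectation.

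Among the remaining maps, take a maximal family with pairwise distances above $4J$. Their balls of radius $2J$ are disjoint, and each contains more than $N/\log K$ maps. So the family has fewer than $\log K$ members, and naming them to unit accuracy costs $O(\log^2K)$. Every remaining $h_n$ is within $4J$ of one member. Given that member and $G_n$, there are $O(\log^2K)$ possibilities for $[G_n']$. These sensors therefore cost $O(N\log\log K)$ in total. We obtain
$$\mathcal I+H([G]\mid Y,G^r)\le2\log(rK)\,\mathbb E|S|+o(NT).\tag{11}$$

Combining (10) and (11) and letting $\varepsilon\to0$ proves (9). If $r=1$ and $\tau C>2$, the same inequalities give $\mathbb E|S|/N\le3\varepsilon/(C-2/\tau)+o(1)$. Substitute this in (11). Since $\mathcal I$ does not depend on $\varepsilon$, it is $o(NT)$. ∎

### C. Below the threshold

*Proof of Theorem 1(b):* It suffices to take $\gamma$ so small that $2(1-\gamma)>\tau C$. Let $r\asymp K^{-\gamma}$. Since $H([G]\mid G^r)\ge2N\log(rK)$, (9) gives $I([G];Y\mid G^r)\ge NTC-o(NT)$. By Proposition 2,
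$$I(G^r;Y)=I([G];Y)-I([G];Y\mid G^r)=o(NT).$$
Independence and exchangeability of the $G_n$ imply $I(G_1^r,G_2^r;Y)=o(\log K)$.

If $\operatorname{err}(\hat\Psi)\le K^{1-\gamma}$, then $\hat\Psi$ has bounded slope, and $G_1^r$ lies in a list of $O(1)$ squares determined by $\hat\Psi$ and $G_2^r$. Membership in this list would have probability $O(r^2)$ if $Y$ were independent of $(G_1^r,G_2^r)$. By Fano's inequality, its actual probability is at most
$$\frac{o(\log K)+\log2}{2\gamma\log K-O(1)}\to0.\qquad∎$$

### D. Above the threshold

Proposition 3 leaves open the possibility of several large groups of sensors on different scales. We exclude it by showing that any such disagreement makes the readings cover more of the line.

*Proof of Theorem 1(a):* Take $r=1$, and define the total covered length
$$\Phi=\sum_{t=1}^T\Big|\bigcup_n\,[x_n'(t),\,x_n'(t)+1]\Big|.$$
Changing a visit on $U_v$ changes $\Phi$ by at most $|U_v|$, and $\mathbb E\sum_v|U_v|^2=O(NT)$. The bounded differences and Donsker–Varadhan inequalities give $\mathbb E\tilde{\mathbb E}\Phi-\mathbb E\Phi\le\mathcal I/s+O(sNT)$ for all $s>0$. By Proposition 3,
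$$\mathbb E\tilde{\mathbb E}\Phi\le\mathbb E\Phi+o(KT).\tag{12}$$

Let $\chi(u)=\mathbb P(u+w\in[-1,0])$, where $w\sim\mathcal N(0,\sigma^2)$, and put
$$\begin{aligned}\nu(\Delta)&=\int\big(1-e^{-m(\chi(u)+\chi(u+\Delta))/2}\big)\,du\\&=\nu(0)+\frac12\int\big(e^{-m\chi(u)/2}-e^{-m\chi(u+\Delta)/2}\big)^2du.\end{aligned}$$
This function is continuous, exceeds $\nu(0)$ for $\Delta\ne0$, and has a limit larger than $\nu(0)$ as $|\Delta|\to\infty$. Since $X'$ has the law of $X$, the probability that a given bulk point is uncovered at a given time tends to $e^{-\nu(0)}$. Hence
$$\mathbb E\Phi=KT\big(1-e^{-\nu(0)}+o(1)\big).\tag{13}$$

For a fresh reading $x$ at time $t$, let $b_h(y)=\mathbb P(h(x)\in[y-1,y]\mid\theta)$. Define
$$V_t(h,h')=\int\big(1-e^{-N(b_h(y)+b_{h'}(y))/2}\big)\,dy.$$
Under $\tilde{\mathbb E}$, the point $y$ is uncovered with probability at most $\exp(-\sum_nb_{h_n}(y))$. Jensen's inequality gives
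$$\tilde{\mathbb E}\Phi\ge\frac1{N^2}\sum_t\sum_{n,n'}V_t(h_n,h_{n'}).\tag{14}$$

Changing one signal changes $V_t$ by $O(1)$. By bounded differences and a net, $V_t(h,h')$ is within $o(K)$ of its mean, uniformly in $t,h,h'$, with overwhelming probability.

To compute the mean, fix tame $h,h'$ and put $y=h(x)$. Write $b_h=K^{-1}\sum_kb_{h,k}$, where $b_{h,k}$ is the term due to signal $k$. Independence of the signals gives
$$\mathbb Ee^{-N(b_h+b_{h'})/2}=(1-\nu_K/K)^K,\qquad\nu_K=K\,\mathbb E\big[1-e^{-N(b_{h,1}+b_{h',1})/(2K)}\big].$$
Put $u=\theta_1(t)-x$ and $\Delta=h'(x)-h(x)$, and let $a'=1+o(1)$ be the slope of $h'$. As functions of $u$, $b_{h,1}$ and $b_{h',1}$ are within $o(1)$ in $L^1$ of $\chi(u)$ and $\chi(u+\Delta/a')$. Thus $\nu_K=\nu(\Delta)+o(1)$, uniformly for $x\in[0,K]$ outside a set of length $o(K)$. Therefore
$$\mathbb EV_t(h,h')\ge\int_0^K\big(1-e^{-\nu(h'(x)-h(x))}\big)\,dx-o(K).\tag{15}$$

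If $\|h-h'\|\ge\varepsilon$, then $|h'(x)-h(x)|\ge\varepsilon/2$ on at least a quarter of $[0,K]$. So (14), (15) and exchangeability give a constant $e_\varepsilon>0$ such that
$$\mathbb E\tilde{\mathbb E}\Phi\ge KT\Big(1-e^{-\nu(0)}+e_\varepsilon\,\mathbb P(\|h_1-h_2\|\ge\varepsilon)-o(1)\Big).$$
Comparing with (12) and (13), we find that $\|h_1-h_2\|\to0$ in probability. Finally, $\operatorname{err}(G_1'\circ G_2'^{-1})=\alpha_1'\|h_2-h_1\|$. ∎

## V. ONLINE CALIBRATION

In the renewed network, rank reflects age. A sensor installed in phase $p$ is present throughout phases $p+1,\dots,p+W-1$, with ranks $W-2,\dots,0$. The groups of lower rank consist of sensors installed in earlier phases. Its contexts have therefore been calibrated by the time they are needed.

Choose $\varepsilon>0$ with $\tau(C-4\varepsilon)>2$, and take the rules of Lemma 2. Call a scored visit of length one and rank $W-2$ a *hit* if its context contains a visit of length one at the same time and within distance one of it.

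---

**Algorithm 1** Calibration of a sensor installed in phase $p$

**Input:** Its reports $y$ up to the end of phase $p+W-1$, and the reports and estimates of sensors installed before phase $p$.

1. Cut the records into visits by the jump test.
2. Form the contexts, correcting each older sensor by its estimated or known parameters.
3. For each $g\in\mathcal G$, compute the score and the number of hits of $g^{-1}(y)$.
4. Keep the candidates with score at least $T(C-2\varepsilon)$.

**Output:** A kept candidate with the most hits, or any element of $\mathcal G$ if none is kept.

---

### A. Achievability

*Proof of Theorem 2(a):* The tables do not depend on $K$. For each time, store the counts that they use, and the smallest and largest context readings of length one in each unit interval. Each rule or hit test then takes $O(1)$ operations. This gives the stated cost.

Call a sensor *bad* if its record is cut incorrectly or its estimate is wrong. We show by induction that each group of sensors installed in one phase has at most $K^{1-\gamma}$ bad members, where $\gamma<1/4$ is chosen below. For the original sensors, this holds with overwhelming probability by the jump test and Chernoff's bound given $\theta$. Here we use that on the signal conditions in $\mathcal E$, the jump test has conditional error probability $K^{-1/2+o(1)}$.

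Condition on $\theta$ and on the entire records of all sensors installed before phase $p$. These determine all earlier estimates. The sensors installed in phase $p$ remain independent, with visit densities (3). Lemma 1 holds for their true contexts with overwhelming probability. By the induction hypothesis and Lemma 1(d), using the estimated contexts changes its integrals by $o(1)$.

Consider one new sensor, with parameter $G_n$ and its record cut correctly. A candidate $g$ transforms its calibrated readings by $h=g^{-1}\circ G_n$. There are three cases.

*1) The true parameter:* By (8), it is kept except with probability $e^{-\Omega(T)}$.

*2) Distant candidates:* Take $R$ from Lemma 1(c), large enough for all the rules. If $\|h-\mathrm{id}\|>R$, then $\mathbb Ee^{\text{score}}\le(1+2\varepsilon)^T$. By Markov's inequality, some such candidate is kept with probability at most
$$|\mathcal G|\,e^{-T(C-4\varepsilon)}=K^{-\Omega(1)}.$$

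*3) Nearby candidates:* There are $O(1)$ other candidates, and they satisfy $\delta/2\le\|h-\mathrm{id}\|\le R$. By Lemma 1(b), an eligible visit is a hit with probability $K^{-1}\int_0^K\psi(h(x)-x)\,dx+o(1)$, where
$$\psi(\Delta)=1-b_0\,\mathbb E\exp\big(-\mu\eta^2\chi_1(\Delta+w)\big),\qquad\chi_1(y)=\mathbb P(|y-w'|\le1).$$
Here $\mu=(W-2)m/W$, the variables $w,w'$ are independent noises, and $b_0>0$ is the probability that the other signals produce no hit. Gaussian convolution makes a nonconstant, bounded, even function that is nonincreasing in $|y|$ strictly decreasing in $|y|$. Applying this twice shows that $\psi$ is strictly decreasing in $|\Delta|$.

Since $|h(x)-x|\ge\delta/4$ on a quarter of $[0,K]$, the true parameter has a larger hit probability by a fixed margin. There are $\Omega(T)$ eligible visits except with probability $e^{-\Omega(T)}$. So, with a failure probability of the same order, the true parameter has strictly more hits than every nearby candidate.

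Including errors of the jump test, each new sensor is bad with conditional probability at most $K^{-2\gamma}$, for some small $\gamma>0$. This choice is not circular, because the induction hypothesis enters only through $o(1)$ terms. Chernoff's bound gives at most $K^{1-\gamma}$ bad sensors with overwhelming probability. A union bound over the $O(K/T)$ phases completes the induction. Each generation consists of $W$ groups, so decreasing $\gamma$ gives the statement. ∎

### B. Converse

*Proof of Theorem 2(b):* There are $(1+o(1))NK/T$ sensors under consideration. Their parameters are independent, so Proposition 2 bounds the average of their individual mutual informations with $Y$ by $T(C+o(1))$. By Fano's inequality, the average probability of a correct estimate is at most
$$\frac{T(C+o(1))+\log2}{\log|\mathcal G|}=\frac{\tau C}2+o(1).\qquad∎$$

### C. Comparison with offline calibration

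In both settings, a sensor needs $2\log K$ nats and the network supplies $C$ nats per reading. Theorem 1 allows continuous parameters and needs no calibrated sensor. However, it concerns an exact posterior draw, and gives no bound on the time needed to produce one. Algorithm 1 runs in polynomial time, but it needs a calibrated first generation, and it delivers each estimate near the end of the sensor's life. The grid permits exact decisions, which prevents small errors from accumulating over the generations.

## VI. CONCLUSION

We have found the capacity of blind calibration for sensors that switch at random among scalar Gaussian random walks. At $(2/C)\log K$ samples per sensor, the relative calibration error falls from nearly the order of the whole signal range to $o(1)$. Neither stickiness nor recovery of the clusters is required. For grid-valued parameters and a calibrated start, the same constant gives the largest sustainable replacement rate, and an online algorithm attains it.

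It remains open whether the threshold of Theorem 1 can be reached in polynomial time with no calibrated sensors. It would also be useful to extend Theorem 2 to continuous parameters and unknown change times, and both theorems to nonlinear dynamics.
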